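# The Sliding Speed of the Sampled Hybrid Steepest Descent Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hybrid steepest descent method of Gerard, De Schutter and Verhaegen descends the cost inside the feasible set and the sum of the violated constraints outside it. This paper asks what its Euler discretization converges to. We consider differentiable convex problems whose active constraint gradients are linearly independent. The Filippov solutions from a feasible point then share one path, but their speed is undetermined when two or more constraints have positive multipliers. We prove that sampling selects $1/(1+\tau)$ times the speed of the projected gradient flow, where $\tau$ is the mean avalanche duration in a model of sandpile type. Two conditions are required along the path: a sign condition on the Gram matrix of these constraints, which always holds for two of them, and nonresonance of the multipliers, which holds for almost every scaling of the constraints. Linear programs show that neither condition can be dropped.

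*Key words:* Convex optimization, Hybrid systems, Sliding modes, Euler's method, Abelian avalanches.

## 1 Introduction

When an optimization algorithm runs inside a controller, its speed in real time matters as much as its final point. The hybrid steepest descent method [10] was designed for this use. It is a discontinuous differential equation, related to Polyak's switching method [14], and it is implemented by Euler's scheme. See [15] for a recent study of switching methods.

Along one switching surface, Euler's scheme converges to Filippov's sliding motion [8]. Along an intersection of surfaces, Filippov's definition allows a continuum of velocities. Three ways of choosing among them have received particular attention:

- **Blending**, where the switches are smoothed. For two surfaces that attract from all sides, this selects the bilinear sliding field [2].
- **Hysteresis**, where the switches are delayed in space. In the same situation a unique motion is selected from almost every initial state [2].
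- **Sampling**, which is what a digital controller does. Dieci and Elia [7] and Jeffrey, Kafanas and Simpson [11] studied it by experiment for two surfaces. The latter formally reduce it to a piecewise translation, whose attractor they find to be often, but not always, unique. The resulting velocity varies erratically.

For sampling, these works give no criterion for a unique limit and no formula for it, and we know of none elsewhere. This paper provides both for the law of [10], with nonlinear constraints and in any codimension. The starting observation is that, at the scale of one step, the method behaves like a sandpile. A gradient step loads the constraints, and the violated constraints then topple in parallel. The toppling matrix is the Gram matrix of their gradients, and the loading is set by the Lagrange multipliers.

Under the assumptions of Section 2, the sampled trajectories converge if this matrix is *unfrustrated* and the multipliers are *nonresonant* (Theorem 4). The limit is the projected gradient flow, slowed down by the mean duration of an avalanche. This covers, for almost every scaling of the constraints, all such problems with at most three variables or at most two constraints (Theorem 5). Without the sign condition, selection fails for an open set of linear programs with ten active constraints (Theorem 6).

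Several ideas are borrowed. When the off-diagonal entries are nonpositive and the loading is nonnegative, the avalanche model is a time-discrete version of Gabrielov's [9], which builds on Dhar's [6]. Here the entries and the loading may have either sign. Viewing a piecewise translation as a finite cover of a torus rotation comes from [1] and [16], and a single sheet is obtained in [1] for error diffusion on acute simplices. The comparison of orbits adapts Middleton's no-passing argument [12]. Averaging by invariant measures follows the approach of [3].

Section 2 states the problem. Section 3 describes the Filippov solutions and analyzes the avalanche model. Section 4 proves convergence. Section 5 gives closed forms and counterexamples.

## 2 Problem formulation

Consider the minimization of $q(x)$ over $C=\{x\in\mathbb R^n: g_i(x)\le0,\ i=1,\dots,m\}$.

**Assumption 1** The functions $q$ and $g_i$ are convex and differentiable, hence $C^1$, and $C\neq\emptyset$.

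**Assumption 2** At each point of $C$, the gradients of the active constraints are linearly independent.

Assumption 2 is not made in [10]. It implies that $g_i(x_{\rm s})\le-\kappa$ for all $i$, for some point $x_{\rm s}$ and some $\kappa>0$. The law of [10] and its sampled version are

$$
f(x)=\begin{cases}-\nabla q(x)&x\in C,\\[2pt] -\sum_{i:\,g_i(x)\ge0}\nabla g_i(x)&x\notin C,\end{cases}
\qquad x_{k+1}=x_k+hf(x_k).\tag{1}
$$

A step from a feasible point is a *gradient step*. Any other step is a *restoration step*, in which the constraints appearing in the sum *fire*. A maximal run of restoration steps is an *avalanche*.

Let $x^h$ be the polygon with $x^h(kh)=x_k$. Its initial point may depend on $h$, and is assumed to tend to a point $\bar x\in C$ as $h\to0$.

The projected gradient flow is the unique locally Lipschitz solution $z:[0,\infty)\to C$ of $\dot z\in-\nabla q(z)-N_C(z)$, $z(0)=\bar x$, where $N_C$ is the normal cone [5]. By Assumption 2, for almost every $s$,

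$$
\dot z=-\nabla q(z)-\sum_i\lambda_i(s)\nabla g_i(z),\tag{2}
$$

with unique multipliers $\lambda_i(s)\ge0$ that vanish for inactive constraints. Put

$$
I(s)=\{i:\lambda_i(s)>0\},\qquad \Gamma(s)=\big(\nabla g_i(z(s))^T\nabla g_j(z(s))\big)_{i,j\in I(s)}.
$$

The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Thus $\dot z$ is orthogonal to the active gradients, and

$$
\Gamma\lambda_I=-\big(\nabla g_i^T\nabla q\big)_{i\in I}.\tag{3}
$$

In particular the multipliers are locally bounded. Let $s^*\le\infty$ be the first time at which $z$ is optimal. After that time $z$ is constant.

The objective is to decide whether $x^h$ converges as $h\to0$, and to identify the limit. Two conditions will appear.

**Definition** A symmetric matrix $\Gamma$ is *unfrustrated* if there are signs $\varepsilon_i=\pm1$ with $\varepsilon_i\varepsilon_j\Gamma_{ij}\le0$ for all $i\ne j$.

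This holds for every $2\times2$ matrix. It also holds if the off-diagonal entries are nonpositive, or if the graph of the nonzero ones has no cycle.

**Definition** A vector $\lambda\in\mathbb R^r$ is *nonresonant* if $1,\lambda_1,\dots,\lambda_r$ are linearly independent over $\mathbb Q$.

## 3 Sliding along several constraints

### 3.1 Filippov solutions and time changes

The path of the method is determined by elementary arguments, but its speed is not.

**Theorem 1** *Let Assumptions 1 and 2 hold.*

*(a) The Filippov solutions of $\dot x=f(x)$, $x(0)=\bar x$, are exactly the curves $z(\sigma(t))$ with $\sigma$ Lipschitz, $\sigma(0)=0$ and, almost everywhere,*

$$
\frac1{1+\|\lambda(\sigma)\|_1}\le\dot\sigma\le\frac1{1+\|\lambda(\sigma)\|_\infty}.\tag{4}
$$

*(b) Every sequence $h\to0$ has a subsequence along which $x^h$ converges locally uniformly to such a curve. As functions of time, the indicator of the gradient steps converges weak\* to $\dot\sigma$, and the indicator of the firings of constraint $i$ converges weak\* to $\dot\sigma\lambda_i(\sigma)$.*

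*(c) On a bounded time interval and for small $h$, the avalanches that follow a gradient step have length bounded independently of $h$.*

**Proof** Call a curve starting at $\bar x$ admissible if there are measurable weights $\gamma_j\ge0$ such that, almost everywhere,

$$
\dot x=-\gamma_0\nabla q(x)-\sum_{i\ge1}\gamma_i\nabla g_i(x),\qquad \max_{i\ge1}\gamma_i\le1-\gamma_0\le\sum_{i\ge1}\gamma_i,\tag{5}
$$

with $\gamma_0=0$ when $x\notin C$ and $\gamma_i=0$ when $g_i(x)<0$. Filippov solutions are admissible, by measurable selection.

Outside $C$, convexity shows that the distance from an admissible curve to any fixed point of $C$ is nonincreasing. Applied to the starting point of an excursion, this shows that the curve never leaves $C$.

Hence $\dot x$ is orthogonal to the active gradients almost everywhere. Solving these equations gives $\gamma_i=\gamma_0\ell_i$, where the $\ell_i$ are locally bounded by Assumption 2. By (5), $\gamma_0$ is locally bounded away from zero. So $\sigma(t)=\int_0^t\gamma_0$ is locally bi-Lipschitz, and $x\circ\sigma^{-1}$ solves (2). Therefore $x=z\circ\sigma$ and $\gamma_i=\dot\sigma\lambda_i(\sigma)$, and (5) gives (4).

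Conversely, (4) gives weights satisfying (5). By Assumption 2, every sign pattern of the active constraints occurs on an open set whose closure contains the current point. The convex hull of the indicator vectors of the nonempty sets is $\{v:0\le v_i\le1,\ \sum v_i\ge1\}$. Hence the velocity (5) lies in the Filippov set, which proves (a).

For (b), convexity gives $(x-\bar x)^Tf(x)\le|\nabla q(\bar x)|\,|x-\bar x|$ for all $x$. Thus

$$
|x_{k+1}-\bar x|^2\le(1+h)|x_k-\bar x|^2+h|\nabla q(\bar x)|^2+h^2|f(x_k)|^2 .
$$

Since $f$ is locally bounded, induction confines the iterates on $[0,T]$ to a fixed ball when $h$ is small. Extract a subsequence along which the polygons converge locally uniformly and the indicators converge weak\*. The limit is admissible, with the limits of the indicators as weights. This proves (b).

For (c) we use the perceptron argument [13]. Let $|f|\le M$ on the ball, let $x_k\in C$, and put $c=x_k+(hM^2/\kappa)(x_{\rm s}-x_k)$. For small $h$ we have $g_i(c)\le-hM^2$ for all $i$. At an infeasible $x$, convexity then gives $(x-c)^Tf(x)\le-hM^2$. So each restoration step decreases $|x-c|^2$ by at least $h^2M^2$. Since $|x_{k+1}-c|=O(h)$, the claim follows. ∎

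### 3.2 Steady states of the frozen law

Fix a positive definite $r\times r$ matrix $\Gamma$ and a vector $\lambda$ with positive entries. In the coordinates $u=\Gamma^{-1}g_I(x)/h$, and with the gradients held constant, (1) and (3) lead to the *frozen law*

$$
u_{k+1}=u_k+e(L_k),\qquad e(\emptyset)=\lambda,\qquad e(L)=-\mathbf 1_L\quad(L\ne\emptyset),\tag{6}
$$

$$
\{i:(\Gamma u_k)_i>0\}\subset L_k\subset\{i:(\Gamma u_k)_i\ge0\}.\tag{7}
$$

Here $\mathbf 1_L$ is the indicator vector of $L$. Condition (7) allows any resolution of ties. We call $u$ feasible if $\Gamma u\le0$, and write $\|u\|^2=u^T\Gamma u$.

Let $M=\max_L\|\mathbf 1_L\|$. If $\Gamma c\le-M^2\mathbf 1$, every step with $L_k\ne\emptyset$ decreases $\|u-c\|^2$ by at least $M^2$. So all avalanches are finite. Taking $c=u_k-M^2\Gamma^{-1}\mathbf 1$ shows that the avalanches following a step with $L_k=\emptyset$ have uniformly bounded length.

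**Definition** A *steady state* is a shift-invariant probability measure $P$ on the sequences $(u_k,L_k)_{k\in\mathbb Z}$ satisfying (6)–(7). Its *speed* is $P(L_0=\emptyset)$.

The next result shows that approximate orbits can only move at the speeds of steady states.

**Theorem 2** *Consider a family of finite sequences $(u_k,L_k)_{0\le k\le K}$, with $K\to\infty$, that satisfy (7). Put $\xi_k=u_{k+1}-u_k-e(L_k)$. Suppose that*

- *$|u_0|/K\to0$;*
- *the $\xi_k$ are uniformly bounded and $K^{-1}\sum_k|\xi_k|\to0$;*
- *for some fixed $D$, any $D$ consecutive indices include one with $L_k=\emptyset$.*

*Then every limit point of the proportion of indices with $L_k=\emptyset$ is the speed of a steady state.*

**Proof** By (7), $u_k^T\Gamma e(L_k)\le0$. If $L_k=\emptyset$, then $\Gamma u_k\le0$, and since $\lambda>0$ this quantity is at most $-c_1\|u_k\|$ with $c_1>0$.

For $b>0$ let $W_k=(b^2+\|u_k\|^2)^{1/2}$. Concavity of the square root gives

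$$
W_{k+1}-W_k\le\frac{\|u_{k+1}\|^2-\|u_k\|^2}{2W_k}\le-c_1\frac{\|u_k\|}{W_k}\,1_{\{L_k=\emptyset\}}+c_2|\xi_k|+\frac{c_2}{b},
$$

with $c_2$ independent of $b$. Sum over $k$. The proportion of indices with $L_k=\emptyset$ and $\|u_k\|\ge b$ then has upper limit $O(1/b)$. Every index is within $D$ of one with $L_k=\emptyset$, and the increments of $u$ are bounded. So the proportion of all indices with $\|u_k\|\ge b$ also has upper limit $O(1/b)$.

Extend each sequence by constants to $k\in\mathbb Z$, and take the empirical measure of its first $K$ shifts. These measures are tight in the product topology, and each weak limit $P$ is shift-invariant. It satisfies (7), which is a closed condition. It satisfies (6), because the bounded continuous function $\min(1,|\xi_0|)$ has mean zero under $P$. The event $L_0=\emptyset$ is open and closed, so its probability passes to the limit. ∎

Every forward orbit of (6)–(7) satisfies the hypotheses. In particular, steady states exist.

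### 3.3 Uniqueness of the speed

Let $R(u)=u-\mathbf 1_{\{i:(\Gamma u)_i>0\}}$. This map fixes the feasible points. Let $N(u)$ be the number of applications of $R$ needed to make $u$ feasible. One gradient step followed by its avalanche is the map

$$
\Phi(u)=R^{N(u+\lambda)}(u+\lambda).
$$

**Theorem 3** *Let $\Gamma$ be unfrustrated and $\lambda$ nonresonant. Then $\Phi$ has exactly one invariant probability measure. It is Lebesgue measure on a set $A$ that contains exactly one point of almost every class modulo $\mathbb Z^r$. Every steady state has speed $1/(1+\tau)$, where*

$$
\tau=\tau(\Gamma,\lambda)=\int_A N(u+\lambda)\,du.\tag{8}
$$

**Proof** Modulo $\mathbb Z^r$, the map $\Phi$ is the rotation by $\lambda$ of the torus $\mathbb T^r$. By nonresonance, Haar measure is the only invariant probability measure of this rotation.

*Step 1: steady states.* Let $P$ be a steady state. Since avalanches are finite, $P(L_0=\emptyset)>0$. The law $\mu$ of $u_0$ given $L_0=\emptyset$ is preserved by the first return to this event. Its projection to $\mathbb T^r$ is therefore Haar measure.

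Consequently, almost surely no coordinate of any $\Gamma(u_0+\lambda+\nu)$, $\nu\in\mathbb Z^r$, vanishes. There are no ties, and the first return occurs at $\Phi(u_0)$ after $1+N(u_0+\lambda)$ steps. So $\mu$ is $\Phi$-invariant, and Kac's formula gives

$$
P(L_0=\emptyset)^{-1}=1+\int N(u+\lambda)\,d\mu .
$$

By ergodic decomposition, it remains to show that any two ergodic invariant measures of $\Phi$ coincide and have the stated form.

*Step 2: ergodic measures have finitely many sheets.* Let $\mu$ be ergodic. It projects to Haar measure, so it has a density $p$ with $\sum_{\nu\in\mathbb Z^r}p(u+\nu)=1$ almost everywhere. Since $\Phi$ is a translation on each of countably many Borel pieces, invariance reads

$$
p(v)=\sum_{\Phi(u)=v}p(u)\qquad\text{for almost every }v.
$$

Hence $p\circ\Phi\ge p$. Both sides have the same finite $\mu$-integral, so equality holds $\mu$-almost everywhere. By ergodicity, $p=\ell^{-1}1_A$ for some set $A$ and constant $\ell$.

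It follows that for almost every $\theta\in\mathbb T^r$ the fibre $A_\theta=A\cap(\theta+\mathbb Z^r)$ has exactly $\ell$ points, and that $\Phi$ maps it bijectively onto $A_{\theta+\lambda}$.

*Step 3: no passing.* Write $v\succeq0$ if $\varepsilon_iv_i\ge0$ for all $i$, and put $d=\Gamma^{-1}\varepsilon$. The matrix $(\varepsilon_i\varepsilon_j\Gamma_{ij})$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative [4]. Hence $\varepsilon_id_i>0$ for all $i$.

Fix $a\ge0$. We claim that the relation

$$
u'=u+ad-\nu\quad\text{for some }\nu\in\mathbb Z^r\text{ with }\nu\succeq0\tag{9}
$$

is preserved when $R$ is applied to both points. Indeed, $\nu_i$ is replaced by

$$
\nu_i'=\nu_i+1_{\{(\Gamma u')_i>0\}}-1_{\{(\Gamma u)_i>0\}}.
$$

If $\varepsilon_i\nu_i\ge1$, then $\varepsilon_i\nu_i'\ge0$. If $\nu_i=0$, then

$$
\varepsilon_i(\Gamma u'-\Gamma u)_i=a-\sum_{j\ne i}(\varepsilon_i\varepsilon_j\Gamma_{ij})(\varepsilon_j\nu_j)\ge0,
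$$

and again $\varepsilon_i\nu_i'\ge0$. Since $R$ fixes feasible points, it can be applied equally often to both points. So $\Phi$ also preserves (9).

*Step 4: a continuous integer.* Take two ergodic measures, with sets $A,A'$ and multiplicities $\ell,\ell'$. Let $J_a(\theta)$ be the number of pairs $(u,u')\in A_\theta\times A'_{\theta+ad}$ that satisfy (9). Steps 2 and 3 give $J_a(\theta+\lambda)\ge J_a(\theta)$ almost everywhere. By ergodicity of the rotation, $J_a$ is almost everywhere equal to an integer $J(a)$. Integration over the torus gives

$$
J(a)=\int_A\sum_{\nu\succeq0}1_{A'}(u+ad-\nu)\,du .
$$

The integer translates of $A$ cover space $\ell$ times, so

$$
|J(a)-J(a')|\le\ell\,\big\|1_{A'}(\cdot+ad)-1_{A'}(\cdot+a'd)\big\|_{L^1}.
$$

Translation is continuous in $L^1$. Thus $J$ is continuous, and hence constant, on $[0,\infty)$.

Let $B=[-b,b]^r$. When $a\min_i|d_i|\ge2b$, every pair with both points in $B$ is counted. For such $a$,

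$$
0\le\ell\ell'-J(a)\le\ell'\operatorname{vol}(A\setminus B)+\ell\operatorname{vol}(A'\setminus B).
$$

Letting $b\to\infty$ gives $J\equiv\ell\ell'$.

At $a=0$, this says that for almost every $\theta$ we have $u-u'\succeq0$ for all $u\in A_\theta$ and $u'\in A'_\theta$. Exchanging the two measures gives the opposite inequality. Hence $\ell=\ell'=1$ and $A=A'$ up to a null set. ∎

By Theorem 2, $\tau$ is then the average number of restoration steps per gradient step along every frozen orbit. It can therefore be computed by running (6) from any point.

## 4 Discretization

We can now identify the limit of the sampled method.

**Theorem 4** *Let Assumptions 1 and 2 hold and let $x^h(0)\to\bar x\in C$. Suppose that, for almost every $s<s^*$ with $|I(s)|\ge2$, the matrix $\Gamma(s)$ is unfrustrated and $\lambda_{I(s)}(s)$ is nonresonant. Put $\tau(s)=\tau(\Gamma(s),\lambda_{I(s)}(s))$ for those $s$, and $\tau(s)=\|\lambda(s)\|_1$ for all other $s$. Then, as $h\to0$,*

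$$
x^h(t)\longrightarrow z(\sigma(t))\quad\text{locally uniformly, where}\quad\int_0^{\sigma(t)}(1+\tau(s))\,ds=t .
$$

**Proof** Take a subsequence as in Theorem 1(b), with limit $x=z\circ\sigma$ and weights $\gamma_0=\dot\sigma$, $\gamma_i=\dot\sigma\lambda_i(\sigma)$. It suffices to prove

$$
\gamma_0(t)=\frac1{1+\tau(\sigma(t))}\qquad\text{for almost every }t\text{ with }\sigma(t)<s^*.\tag{10}
$$

Indeed, (10) determines $\sigma$ until it reaches $s^*$, and $z$ is constant afterwards. All subsequences then have the same limit. If $|I(\sigma(t))|\le1$, then (10) follows from (4).

Otherwise, let $t>0$ be a Lebesgue point of all the weights, at which the formulas for the weights, equation (3) and the hypotheses hold. Since $\sigma$ is locally bi-Lipschitz, this excludes only a null set. Let $I,\Gamma,\lambda_I$ be the data at $\sigma(t)$. For the indices $k$ with $kh\in[t,t+\delta]$, define

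$$
u_k=\Gamma^{-1}g_I(x_k)/h,\qquad L_k=\{i\in I: i\text{ fires at step }k\}.
$$

Condition (7) holds exactly. We check the hypotheses of Theorem 2, letting first $h\to0$ and then $\delta\to0$.

- The window contains about $\delta/h$ steps. At its first index $hu_k\to0$, because $g_I(x(t))=0$.
- All iterates in the window tend uniformly to $x(t)$. By the mean value theorem and (3), the error $\xi_k$ tends uniformly to zero over the steps at which no constraint outside $I$ fires. At the other steps it is bounded. Their proportion has upper limit at most $\delta^{-1}\int_t^{t+\delta}\sum_{i\notin I}\gamma_i$, where $i$ ranges over the constraints. This tends to zero, since these weights vanish at the Lebesgue point $t$.
- Since $\sigma(t)>0$, a gradient step occurs before time $t$ for small $h$. Theorem 1(c) then bounds the gaps between gradient steps in the window, and $L_k=\emptyset$ at each of them.

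A step with $L_k=\emptyset$ is either a gradient step or a step at which a constraint outside $I$ fires. So the proportion of such steps tends to $\gamma_0(t)$.

Choose $\delta_j\to0$, and then $h_j$ small enough along the subsequence. Theorem 2 shows that $\gamma_0(t)$ is the speed of a steady state for $(\Gamma,\lambda_I)$. Theorem 3 gives (10). ∎

The proof allows the active set to change arbitrarily often, and it does not require strict complementarity.

An infeasible starting point causes no further ambiguity. Outside $C$, a limit curve has $\gamma_0=0$, and $\gamma_i=1$ wherever $g_i>0$. It is therefore the unique subgradient flow of $\sum_i\max(g_i,0)$. It reaches $C$ in finite time, because $\frac d{dt}|x-x_{\rm s}|^2\le-2\kappa$. Theorem 4 then applies from the entry point, if its hypotheses hold there.

Nonresonance can always be obtained by rescaling the constraints.

**Theorem 5** *Let Assumptions 1 and 2 hold, let $\bar x\in C$, and suppose that $\Gamma(s)$ is unfrustrated for almost every $s<s^*$. Then, for almost every $\alpha\in(0,\infty)^m$, Theorem 4 applies to the constraints $\alpha_ig_i\le0$. The condition on $\Gamma$ holds automatically if*

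- *$n\le3$ or $m\le2$;*
- *the constraints are bounds $\pm x_j\le b$ together with at most one other constraint; or*
- *the constraints are $x_j-x_{j+1}\le0$, $j=1,\dots,n-1$.*

**Proof** Scaling leaves $z$, $I(s)$ and the signs of $\Gamma(s)$ unchanged, and it replaces $\lambda_i$ by $\lambda_i/\alpha_i$. For each $s$, the resonant choices of $\alpha$ form a null set. Fubini's theorem gives the first claim.

For almost every $s<s^*$, the velocity $\dot z$ is nonzero and orthogonal to the active gradients. Hence $|I(s)|\le\min(m,n-1)$, which settles the first case. In the second case, Assumption 2 allows at most one active bound per variable, so the graph of $\Gamma$ has no cycle. In the third case the off-diagonal entries are nonpositive. ∎

## 5 Examples

### 5.1 Closed forms

Let $\lambda$ be nonresonant, and suppose that $\Gamma_{ij}\le0$ for $i\ne j$ and $\Gamma\lambda\ge0$. Then $A$ is the classical recurrent set of [6], [9], as the following argument shows.

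The feasible points are nonpositive and closed under componentwise maximum. So each class $\theta$ has a greatest feasible point $v(\theta)$. The point $v(\theta+\lambda)-\lambda$ is feasible, and hence $v(\theta+\lambda)\le v(\theta)+\lambda$. Step 3 with $a=0$ gives $\Phi(v(\theta))\ge v(\theta+\lambda)$, and maximality forces equality. Thus $A=v(\mathbb T^r)$. This set is bounded, since maximality also gives $(\Gamma v)_i>-\Gamma_{ii}$.

**Orthogonal constraints.** Here $A=(-1,0]^r$ and $N(u+\lambda)=\max_i\lceil u_i+\lambda_i\rceil$. Therefore

$$
\tau=\sum_{k\ge0}\Big(1-\prod_i\min\{1,(k+1-\lambda_i)_+\}\Big).\tag{11}
$$

If all $\lambda_i<1$, the speed is $1/\big(2-\prod_i(1-\lambda_i)\big)$.

For nonresonant $\lambda$ near $(\frac12,\frac12)$, the Filippov speeds fill approximately $[\frac12,\frac23]$, and sampling selects approximately $4/7\approx0.571$. The bilinear rule of [2] reads $\gamma_0=(1-\gamma_0\lambda_1)(1-\gamma_0\lambda_2)$ and gives approximately $4-2\sqrt3\approx0.536$. So sampling and bilinear blending select different motions.

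**Two oblique constraints.** Let $\Gamma_{12}\le0$, put $b=\Gamma\lambda$, and suppose that $0\le b\le\Gamma\mathbf 1$. Then

$$
\tau=\lambda_1+\lambda_2-\frac{b_1b_2}{\det\Gamma}.\tag{12}
$$

Indeed, $b\le\Gamma\mathbf 1$ implies that each constraint fires at most once per avalanche. Since $A$ is bounded, invariance shows that constraint $i$ fires $\lambda_i$ times on average. Both fire in the same step exactly when the gradient step starts in

$$
Q=\{u:-b_i<(\Gamma u)_i\le0,\ i=1,2\}.
$$

If $\nu\ge0$ is a nonzero integer vector with largest entry $\nu_i$, then $(\Gamma\nu)_i\ge(\Gamma\mathbf 1)_i\ge b_i$. So each point of $Q$ is the greatest feasible point of its class, and $Q\subset A$. The volume of $Q$ is $b_1b_2/\det\Gamma$, which gives (12).

### 5.2 Failure at resonance

Minimize $-\frac12x_1-\frac12x_2-x_3$ subject to $x_1\le0$, $x_2\le0$, $x_3\le10$, starting at $(-1,-2,0)$. For $4<x_3<10$, the first two constraints have multipliers $\frac12$, and each fires after every second gradient step.

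If $1/h\in\mathbb N+\frac18$, both fire after the odd-numbered gradient steps, and the speed is $\frac23$. If $1/h\in\mathbb N+\frac38$, they alternate, and the speed is $\frac12$. So $x^h$ has no limit, although $\Gamma$ is the identity.

### 5.3 Failure under frustration

Frustration can cause a failure that no small perturbation removes. Given a positive definite $10\times10$ matrix $\Gamma$ and $\lambda>0$, consider

$$
\min_{(\zeta,v)\in\mathbb R\times\mathbb R^{10}}\ -\zeta-\lambda^T\Gamma^{1/2}v\quad\text{subject to}\quad\Gamma^{1/2}v\le0,\quad\zeta\le10.\tag{13}
$$

Assumptions 1 and 2 hold. While $\zeta<10$, the variable $u$ defined by $v=h\Gamma^{1/2}u$ follows the frozen law exactly, and $\zeta$ grows by $h$ at each gradient step.

**Theorem 6** *There is a nonempty open set $U$ of pairs $(\Gamma,\lambda)$ with the following properties.*

*(a) For each pair in $U$, there are two families of initial points of (13), both tending to $0$ with $h$, for which the time needed to go from $\zeta=3$ to $\zeta=4$ is at most $1.51+o(1)$ and at least $2-o(1)$, respectively.*

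*(b) For some pair in $U$ with $\lambda$ nonresonant, and some fixed feasible initial point, $x^h$ has no limit as $h\to0$.*

**Proof** We build a block of five constraints that keeps a rhythm of period two forever. Two such blocks can then run in phase or in opposition.

*Step 1: the block.* Its state is $(w,p)\in\mathbb R^3\times\mathbb R^2$. We call the first three constraints the core and the last two the drivers. Put $\eta=10^{-3}$ and

$$
E=\frac1{20}\begin{pmatrix}-2&2\\2&-2\\-1&-1\end{pmatrix},\qquad
\Gamma_0=\begin{pmatrix}\mathbf 1\mathbf 1^T+\eta I&E\\E^T&MI\end{pmatrix},
$$

$$
H_i=w_1+w_2+w_3+\eta w_i+\tfrac1{10},\qquad\phi_i=(Ep)_i-\tfrac1{10}.
$$

On $[-1,0]^2$, each $\phi_i$ takes values in $[-\frac15,0]$ and vanishes at a corner. Moreover $\phi_1+\phi_2=-\frac15$, and $\phi_i+2\phi_3\le-\frac1{10}$ for $i=1,2$. So no two of them exceed $-\frac1{30}$. On the slightly larger square $S=[-1-\eta,2\eta]^2$ it follows that

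$$
-\tfrac15-\eta\le\phi_i\le\eta,\qquad\text{and at most one }\phi_i\text{ exceeds }-0.03.\tag{14}
$$

Choose nonresonant driver multipliers $\omega\in(0,\eta)^2$. The sets

$$
B_i=\{p\in(-1+3\eta,-3\eta)^2:\phi_i>-\eta\}
$$

are open and nonempty. By minimality and compactness, there is $K$ such that any $K$ consecutive points of the rotation by $2\omega$ meet every $B_i$ modulo $\mathbb Z^2$. The same $K$ works for all nearby $\omega$. A point of $S$ congruent to a point of $B_i$ is equal to it.

Take core multipliers $\frac12+\beta_i$ with $0<\beta_i<\beta=\eta/(8K+8)$. Let $\lambda^0\in\mathbb R^5$ collect all five multipliers. Choose $M\ge6/\eta$ so large that $\Gamma_0$ is positive definite and $\Gamma_0\lambda^0>0$.

Let $U$ be a small neighbourhood of $(\Gamma_0\oplus\Gamma_0,(\lambda^0,\lambda^0))$. For pairs in $U$, and as long as $\|u\|_\infty\le12$, the entries of $y=\Gamma u$ in either block satisfy

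$$
|y_i-H_i-\phi_i|\le\eta\quad(i=1,2,3),\qquad|y_{3+j}/M-p_j|\le\eta\quad(j=1,2).\tag{15}
$$

If $\Gamma=\Gamma_0\oplus\Gamma_0$, these bounds do not involve the state of the other block.

*Step 2: the rhythm.* A *round* is a gradient step together with its avalanche, which may be empty. Suppose that, just after the gradient step of round $0$, a block is at $-\theta$ times its multiplier vector, with $\frac14\le\theta\le\frac12$. We prove by induction that:

- $p$ remains in $S$;
- in each odd round, the three core constraints fire at the first restoration step and not again;
- in each even round, there is at most one core firing, and from the gradient step onwards

$$
w_i\ge-5,\qquad-1.1\le H_i\le3\eta\qquad(i=1,2,3).\tag{16}
$$

The bounds hold initially, with $H_i<0$. Summing the upper bounds in (16) gives $w_1+w_2+w_3<0$, hence $w_i\le10$. So the state stays in the range where (15) applies, in odd rounds as well.

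A driver fires only if $p_j\ge-\eta$, and it has $p_j\le\eta$ at the end of each round. This keeps $p$ in $S$.

Suppose that core constraint $i$ fires in an even round. By (14)–(16), $\phi_i\ge-4\eta$, so it is the only core constraint of the block that fires at this step. Also $H_i\ge-2\eta$. Since $H_j-H_i=\eta(w_j-w_i)$, we get $w_j\le w_i+5$ for all $j$. Therefore

$$
-2\eta\le H_i\le(3+\eta)w_i+10.1,
$$

and so $w_i\ge-4$. Moreover $w_i-w_j\le15$ gives $H_j\ge-17\eta$. After the firing, $w_i\ge-5$ and every $H_j$ lies in $[-1-18\eta,\,-1+3\eta]$. Thus (16) persists, and the core does not fire again in this round.

In the following odd round, the gradient step raises each $H_i$ by an amount between $1.5$ and $1.51$. Hence $y_i\ge-1.1+1.5-0.2-2\eta>0$, and all three core constraints fire. This lowers each $H_i$ by $3+\eta$, to below $-1$, so they do not fire again.

From the end of one even round to the state just after the next even gradient step, $w_i$ therefore increases by $2\beta_i$, and $H_i$ increases by a positive amount at most $8\beta$. The lower bounds in (16) persist.

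Suppose that the upper bound fails for the first time, so that $H_i>3\eta$. Since $8\beta K<\eta$ and $H_i$ was initially negative, there are $K$ preceding even rounds throughout which $H_i>2\eta$. No core constraint of the block fired in them, because a firing makes $H_i$ negative. But in one of these rounds $p\in B_i$ just after the gradient step. Then $y_i>0$ by (15), so constraint $i$ fires. This contradiction completes the induction.

*Step 3: two speeds.* Suppose that both blocks follow the rhythm. Since $u$ is bounded, constraint $i$ fires $\lambda_in'+O(1)$ times in $n'$ rounds. On average there are thus fewer than $4\eta$ driver firings per round. There are also fewer than $6\beta$ even-round core firings per round.

If the odd rounds of the two blocks coincide, their six core constraints fire in one common step. The mean avalanche length is then at most $\frac12+4\eta+6\beta<0.51$. If the odd rounds alternate, every round has a nonempty avalanche. Going from $\zeta=3$ to $\zeta=4$ takes $1/h+O(1)$ rounds, which gives the two passage times in (a).

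It remains to reach both regimes. Write $\lambda=(\lambda',\lambda'')$. For (a), start at $\zeta=0$ with

$$
u_0=-\big(\tfrac54\lambda',\tfrac54\lambda''\big)\qquad\text{or}\qquad u_0=-\big(\tfrac54\lambda',\tfrac94\lambda''\big).
$$

Since $\Gamma_0\lambda^0>0$ and $U$ is small, a block does not fire before it reaches $-\frac14$ times its multiplier vector. So the blocks are in phase in the first case and in opposition in the second.

For (b), take $\Gamma=\Gamma_0\oplus\Gamma_0$ and a nonresonant $\lambda$ with $(\Gamma,\lambda)\in U$. Start at $\zeta=0$, $v=-\Gamma^{1/2}(\lambda',2\lambda'')$, and let $1/h=j+\frac14$ with $j\in\mathbb N$. Without firing, the first block reaches $-\frac14\lambda'$ after $j$ gradient steps, and the second reaches $-\frac12\lambda''$ after $2j$. They are in phase exactly when $j$ is even.

If $x^h$ converged, the $\zeta$-coordinate of its limit would be strictly increasing up to $10$, by Theorem 1. The passage times would then converge, which they do not. ∎

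## 6 Conclusion

For convex problems with independent active gradients, the hybrid law fixes a path but leaves its speed open wherever several constraints carry positive multipliers. If the Gram matrix is unfrustrated and the multipliers are nonresonant, Euler's scheme selects the speed $1/(1+\tau)$ relative to the projected gradient flow. Here $\tau$ is the mean duration of an avalanche. It is given by (8), and explicitly by (11) and (12) in two classes of cases.

Without the sign condition, the speed can depend on a rhythm that persists however small the sampling time is. The example uses ten constraints, and with two this cannot happen at nonresonant multipliers. The smallest number for which it can happen remains open, as does the rate of convergence in Theorem 4.
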